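# Learning Booking Limits Without Uncensoring: An Adaptive Algorithm for Networks with Independent, Nonstationary Demand

Claude

*Autonomous unpublished manuscript*

An airline sees only the demand that its booking limits admit, so it cannot compute what another policy would have earned. We show how to learn optimal limits without doing so. The model is an arbitrary network with divisible seats and independent demands. Products book one at a time in any order, and demand distributions may change arbitrarily between departures. Suppose that one of $J$ candidate rules posts the limits prescribed by dynamic programming. An algorithm that uses only sales then loses at most $R\sqrt{(T\ln J)/2}$ in expected revenue over $T$ departures, where $R$ is the most that a departure's seats could earn. Even with uncensored data, the worst-case loss has this order.

On a single leg where low fares book first, the algorithm tracks moving optimal protection levels at the minimax rate, up to logarithmic factors, for any number of fare classes. That version does not run in polynomial time. For demands with bounded densities and optimal levels within capacity, we give a polynomial-time rule with a weaker guarantee.

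(*Revenue Management*; *Networks*; *Censored Demand*; *Nonstationary Demand*; *Protection Levels*; *Adaptive Algorithms*; *Regret*)

## Introduction

Van Ryzin and McGill (2000) asked whether booking controls can be improved directly from booking records, with no intervening model of demand. For one leg with stationary, independent demands and low fares booking first, they showed that they can. The optimality conditions of Brumelle and McGill (1993) prescribe the probabilities of certain *fill events*. These events are visible in censored data, and stochastic approximation drives their frequencies to the prescribed values. The authors left open what happens when demand is nonstationary, when there are many classes, and when controls are revised during booking. Their conditions also do not apply to networks.

To see the general difficulty, suppose that an airline has $J$ candidate booking rules and does not know which is right. With uncensored demand it could replay every rule after each departure and shift weight toward the best. Its *regret*, the cumulative loss of expected revenue, would be of order $\sqrt{T\ln J}$ after $T$ departures. The logarithm is what makes large families of rules learnable. With sales data, replay fails as soon as a candidate would have kept open a product that the airline closed. Testing candidates one at a time gives regret of order $\sqrt{JT}$, up to logarithms (Auer et al. 2002). In general sequential decision problems, knowing that some candidate is optimal does not restore the logarithm (Krishnamurthy et al. 2016).

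We show that in revenue management it does, provided that seats are divisible and demands are independent. Each candidate is given its own ledger of remaining seats, and the airline posts a weighted average of the limits that the candidates propose. It then credits each candidate with at least what that candidate would have sold, and at most what it offered to sell. Such credits can always be chosen, from sales alone, to average exactly to actual sales. The airline therefore earns the average credited revenue. Moreover, a rule that posts optimal limits cannot be hurt by selling more of what it offered. These two facts reduce the censored problem to prediction with expert advice under full information.

Earlier guarantees for multiple classes mainly concern a fixed demand distribution. Kunnumkal and Topaloglu (2009) prove convergence on a single leg with discrete demand, and Huh and Rusmevichientong (2014) obtain square-root regret. Agarwal et al. (2026) apply an offline solver to optimistic distribution estimates. For $N$ censored demands with $K$ values each, their regret is of order $N\sqrt{KT}$, up to logarithms and lower-order terms. Hu and Ghuge (2026) obtain order $\sqrt{NT}$ for strongly monotone problems in which each probed variable is seen in full. For networks, Bertsimas and de Boer (2005) and van Ryzin and Vulcano (2008) seek locally optimal controls by simulating a demand model. Lugosi et al. (2024) allow arbitrary demand sequences and show that censoring costs little, but for the single-stage newsvendor.

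Several of our tools are borrowed. Dividing a resource among competing strategies is the device of Cover (1991). Xu (2026) combines control policies through their counterfactual trajectories, which censoring prevents us from computing. That extra demand does not hurt an optimal policy is related to the strong monotonicity of Guo et al. (2021). To our knowledge, the crediting rule and the reduction that it yields are new.

In §1 and §2 we give the model and the algorithm, and in §3 we prove the main bound. In §4 we treat the tracking problem raised by van Ryzin and McGill. Lead times and whole seats are discussed in §5. The examples in §6 give lower bounds and show that independence cannot be dropped. We conclude in §7.

## 1. Notation, Model Assumptions, and Optimal Limits

We write $z^+=\max\{z,0\}$ and let $\mathbf 1(E)$ be the indicator of $E$. The norm $\|\cdot\|$ is the maximum norm. A *departure* is a set of $m$ legs that are sold together. Departures $n=1,\ldots,T$ are sold one after another, and $T\ge2$ is known. All data may depend on $n$, and we omit that superscript when discussing one departure.

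A departure starts with a capacity vector $c\in\mathbb R^m_+$ and passes through stages $i=N,N-1,\ldots,1$. Stage $i$ offers one product, with fare $f_i\in[0,\bar f]$ and nonzero leg-incidence vector $a_i\in\{0,1\}^m$. A product may appear in many stages, and fares may come in any order. Seats are divisible, and there are no cancellations.

With inventory $y$, at most $u_i(y)=\min\{y_\ell:a_{i\ell}=1\}$ units can be sold. The airline posts a *booking limit* $b\in[0,u_i(y)]$. Demand $X_i\ge0$ arrives, and the airline sells $\min\{X_i,b\}$. It observes nothing else about $X_i$.

Let $R>0$ be a known number such that, on every departure, $\sum_i f_is_i\le R$ whenever $s\ge0$ and $\sum_i a_is_i\le c$. On one leg we may take $R=\bar fc$.

We assume that the demands $X_i^n$ are mutually independent. Their distributions are unknown, and no relation among them is assumed.

The benchmark for each departure is its own dynamic program. Set $V_0=0$ and

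$$Q_i(y,s)=f_is+V_{i-1}(y-a_is),\qquad V_i(y)=E\max_{0\le s\le\min\{X_i,u_i(y)\}}Q_i(y,s).\tag{1}$$

Then $V^*=V_N(c)$ is the optimal expected revenue of a controller who knows the distributions and sees each stage's full demand before deciding how much to accept. If $Y^n$ is the revenue actually earned on departure $n$, the regret is

$$\operatorname{Reg}(T)=\sum_{n=1}^T\bigl(V^{*n}-EY^n\bigr).$$

Define the *shortfall* of a limit $b$ at inventory $y$ by

$$e_i(y,b)=\max_{0\le s\le u_i(y)}Q_i(y,s)-Q_i(y,b).\tag{2}$$

We call $b$ an *optimal limit* if its shortfall is zero. By Lemma 1 below, $Q_i(y,\cdot)$ is concave. Selling up to an optimal limit therefore attains the maximum in (1) for every value of $X_i$, and posting optimal limits earns $V^*$.

A *candidate* is a measurable rule that, given a departure, a stage and an inventory $y$, proposes a limit in $[0,u_i(y)]$. It may also use known covariates and any sales observed before that stage. A candidate is *exact* if it always proposes an optimal limit.

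## 2. An Adaptive Algorithm

At the opening of a departure, the algorithm holds a probability vector $w$ on the candidates. It gives candidate $j$ a *ledger* $y^j_N=c$. At stage $i$ it performs three steps.

*Step 1.* Obtain the limit $b^j_i$ that each candidate proposes at its own ledger $y^j_i$. Post

$$\beta_i=\sum_jw_jb^j_i,$$

and observe the sales $s_i=\min\{X_i,\beta_i\}$.

*Step 2.* With the convention $0/0=1$, compute

$$\alpha_i=\frac{\sum_jw_j(s_i-b^j_i)^+}{\sum_jw_j(b^j_i-s_i)^+}.$$

*Step 3.* Credit candidate $j$ with sales of

$$\sigma^j_i=\min\{b^j_i,s_i\}+\alpha_i(b^j_i-s_i)^+,\tag{3}$$

and set $y^j_{i-1}=y^j_i-a_i\sigma^j_i$.

After the last stage, candidate $j$ has *credited revenue* $G_j=\sum_if_i\sigma_i^j$. In the basic algorithm, the weights start uniform on $J\ge2$ candidates and are updated by

$$w^{n+1}_j\propto w^n_j\exp(\eta G^n_j),\qquad \eta=\frac1R\sqrt{\frac{8\ln J}{T}}.\tag{4}$$

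Apart from evaluating the candidates, a stage takes $O(Jm)$ operations.

To illustrate, take one leg with 10 seats, a discount fare of 0.6 and a full fare of 1. Two equally weighted candidates protect 2 and 6 seats. They propose discount limits of 8 and 4, so the airline posts 6. If it sells 5, then $\alpha=1/3$ and the credits are 6 and 4. The ledgers now show 4 and 6 seats, which average to the 5 that remain. If these sell out at the full fare, the credits are 4 and 6. The credited revenues, 7.6 and 8.4, average to the actual revenue of 8.

The rule generalizes the fill-event adjustment. Take two classes with ample discount demand, and index the candidates by their protection level $\theta$. If the flight fills, $G(\theta)$ has slope $f_1-f_2$. If full-fare demand is below every candidate's level, the slope is $-f_2$. Up to scale, these are the two directions used by van Ryzin and McGill.

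## 3. Proof of the Regret Bound

We need four lemmas. The first records standard properties of (1).

LEMMA 1. *Each $V_i$ is concave, and for all $y,y'\ge0$,*

$$V_i(y)-V_i(y')\le\bar f\sum_\ell(y_\ell-y'_\ell)^+.\tag{5}$$

*In particular, $V_i$ is nondecreasing, and $Q_i(y,\cdot)$ is concave with slopes in $[-m\bar f,f_i]$.*

PROOF. We use induction on $i$. For fixed $X_i$, (1) maximizes a jointly concave function over the sections of a convex set of pairs $(y,s)$. Hence $V_i$ is concave.

For (5), let $s$ be feasible at $y$, and sell $s'=\min\{s,u_i(y')\}$ at $y'$. If $s'<s$, some leg $\ell$ of the product has $y'_\ell=s'<s\le y_\ell$. The two sales reduce the deficit $(y_\ell-y'_\ell)^+$ on that leg by $s-s'$, and they increase no other deficit. This pays for the revenue difference $f_i(s-s')\le\bar f(s-s')$. Apply the induction hypothesis, maximize over $s$ and take expectations. □

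The next lemma holds for every demand realization.

LEMMA 2. *For any weights $w$, every posted limit is feasible, and*

$$Y=\sum_jw_jG_j.\tag{6}$$

*Every candidate, including one of weight zero, satisfies $0\le G_j\le R$ and*

$$\min\{X_i,b^j_i\}\le\sigma^j_i\le b^j_i.\tag{7}$$

PROOF. The denominator of $\alpha_i$ exceeds its numerator by $\beta_i-s_i\ge0$. Hence $0\le\alpha_i\le1$, and $\alpha_i=1$ whenever $s_i=\beta_i$. The upper bound in (7) follows. For the lower bound, if $s_i<\beta_i$, then $s_i=X_i$ and (3) gives the claim. If $s_i=\beta_i$, then $\sigma^j_i=b^j_i$.

By (7), ledgers remain nonnegative, so $0\le G_j\le R$. Since $\min\{b,s\}+(s-b)^+=s$,

$$\sum_jw_j\sigma^j_i=\sum_jw_j\min\{b^j_i,s_i\}+\sum_jw_j(s_i-b^j_i)^+=s_i.$$

This proves (6). It also shows that the actual inventory before stage $i$ is $x_i=\sum_jw_jy^j_i$. Finally,

$$x_i-a_i\beta_i=\sum_jw_j(y^j_i-a_ib^j_i)\ge0,$$

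so $\beta_i$ is feasible. □

Credited revenue is a biased measure of what a candidate would have earned, and the bias can have either sign. The third lemma shows that for an exact candidate the bias is favorable. Let $\varepsilon_j=\sum_ie_i(y^j_i,b^j_i)$ be the total shortfall of candidate $j$ along its ledger.

LEMMA 3. *Let $\mathcal F$ be the history before a departure opens. For any $\mathcal F$-measurable weights and any candidate $j$,*

$$E(G_j+\varepsilon_j\mid\mathcal F)\ge V^*.$$

PROOF. Fix a stage and drop the index $j$. Write $Q=Q_i(y_i,\cdot)$, $b=b_i$ and $e=e_i(y_i,b)$. Let $b^*$ be an optimal limit, and put

$$M_i(y_i,X_i)=\max_{0\le s\le\min\{X_i,u_i(y_i)\}}Q(s)=Q(\min\{X_i,b^*\}).$$

We claim that

$$Q(\sigma_i)\ge M_i(y_i,X_i)-e.\tag{8}$$

By concavity and (7), it is enough to check the two endpoints $b$ and $\min\{X_i,b\}$. At the first, $Q(b)=Q(b^*)-e\ge M_i-e$. The second is different only if $X_i<b$. In that case, either $X_i\le b^*$ and $Q(X_i)=M_i$, or $b^*<X_i<b$ and $Q(X_i)\ge Q(b)$. This proves (8).

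Let $\mathcal F_i$ be generated by all demands that precede stage $i$, uncensored. Then $y_i$ is $\mathcal F_i$-measurable, and $X_i$ is independent of $\mathcal F_i$. By (1) and (8),

$$E\bigl[f_i\sigma_i+V_{i-1}(y_{i-1})+e_i(y_i,b_i)\mid\mathcal F_i\bigr]\ge V_i(y_i).$$

Condition on $\mathcal F$ and sum over $i$. The value functions telescope to $V_N(c)$. □

The last lemma is the classical bound for exponential weights (Cesa-Bianchi and Lugosi 2006). It is deterministic, so the payoffs may depend on the current weights, as ours do.

LEMMA 4. *Let $g^1,\ldots,g^T$ be vectors, each with entries in an interval of length $r$. Let $\nu$ be a probability vector, let $B>0$ and $\eta=\sqrt{8B/T}/r$, and set $w^n_j\propto\nu_j\exp(\eta\sum_{t<n}g^t_j)$. If $\nu_j\ge e^{-B}$, then*

$$\sum_{n=1}^T(g^n_j-w^n\cdot g^n)\le r\sqrt{BT/2}.$$

PROOF. By Hoeffding's lemma,

$$-B+\eta\sum_ng^n_j\le\ln\sum_l\nu_le^{\eta\sum_ng^n_l}=\sum_n\ln\sum_lw^n_le^{\eta g^n_l}\le\eta\sum_nw^n\cdot g^n+\frac{T\eta^2r^2}8.$$

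Divide by $\eta$ and substitute its value. □

We can now prove the main result.

THEOREM 1. *Consider any network with divisible seats and independent demands, as in §1. The basic algorithm satisfies*

$$\operatorname{Reg}(T)\le R\sqrt{\frac{T\ln J}2}+\min_jE\sum_{n=1}^T\varepsilon^n_j.\tag{9}$$

*If some candidate is exact, the last term is zero. In that case, for each $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\sum_{n=1}^TY^n\ge\sum_{n=1}^TV^{*n}-R\sqrt{T/2}\,\Bigl(\sqrt{\ln J}+\sqrt{\ln(1/\delta)}\Bigr).\tag{10}$$

PROOF. Apply Lemma 4 with $g^n=G^n$, $r=R$ and $B=\ln J$. By (6), on every sample path and for every $j$,

$$\sum_nY^n\ge\sum_nG^n_j-R\sqrt{(T\ln J)/2}.$$

Taking expectations and using Lemma 3 gives (9). If $j$ is exact, $G^n_j$ lies in $[0,R]$ and has conditional mean at least $V^{*n}$. The Azuma–Hoeffding inequality then gives (10). □

When a candidate is exact, the numbers of legs and stages enter the bound only through $R$. Nothing is assumed about densities or about how the distributions change. In particular, the demands may be impossible to forecast, since only the optimal limits need to follow a pattern. Exactness is required at the ledger inventories, which may differ from the inventories that the candidate would reach on its own.

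Two consequences follow. The first covers, for example, protection levels that depend linearly on covariates.

COROLLARY 1. *Let $b^n_i(y;v)$, $v\in[0,1]^d$, be feasible limits that are $\lambda$-Lipschitz in $v$. Suppose that they are exact for some unknown $v^*$. Let $M=\max\{2,\lceil TNm\lambda\rceil\}$, and take as candidates the centers of the $M^d$ equal subcubes. Then*

$$\operatorname{Reg}(T)\le R\sqrt{(dT\ln M)/2}+\bar f.$$

PROOF. By Lemma 1, the center nearest to $v^*$ has shortfall at most $m\bar f\lambda/M$ at each of the $NT$ stages. Apply (9). □

The second concerns an airline that already has several forecasting systems. It obtains a guarantee in terms of the most accurate one, although censoring hides which one that is.

COROLLARY 2. *Suppose that before each departure, candidate $j$ issues forecast distribution functions $\hat F^n_i$ for independent demands, and then proposes limits that are optimal for this forecast. Let $F^n_i$ be the true distribution functions, and let $W^n_i=\int_0^\infty|F^n_i(z)-\hat F^n_i(z)|\,dz$. Then*

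$$\operatorname{Reg}(T)\le R\sqrt{(T\ln J)/2}+2E\sum_{n,i}f^n_iW^n_i.$$

PROOF. Let hats denote quantities computed from the forecast. By Lemma 1, $\hat M_i(y,\cdot)$ is $f_i$-Lipschitz. Its true mean therefore differs from $\hat V_i(y)$ by at most $f_iW_i$. Inequality (8) holds for $\hat Q$ with $e=0$, so the proof of Lemma 3 gives

$$E(G_j\mid\mathcal F)\ge\hat V_N(c)-\sum_if_iW_i.$$

Induction in (1) gives $V_N\le\hat V_N+\sum_if_iW_i$. Conclude as in Theorem 1. □

For instance, let the network and the demand distributions be fixed, with demands in $\{0,\ldots,K\}$. Take one candidate for each forecast whose probabilities are multiples of $1/(NKT)$. One of these has every $W_i\le1/(NT)$, so for all such distributions

$$\operatorname{Reg}(T)\le R\sqrt{NKT\ln(NKT+1)/2}+2\bar f.$$

For divisible seats, this replaces the factor $N$ in the censored bound of Agarwal et al. (2026) by $\sqrt N$, at the price of exponentially many candidates.

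## 4. Tracking Nonstationary Demand

We now return to the model of van Ryzin and McGill. There is one leg of fixed capacity $c>0$, and there are $N=k+1$ classes with $f_1\ge\cdots\ge f_{k+1}$. Fares and demand distributions may vary across departures. Let

$$\Theta=\{\theta:0\le\theta_1\le\cdots\le\theta_k\le c\},\qquad\theta_0=0.$$

Protection levels $\theta\in\Theta$ give class $i$ the limit $(y-\theta_{i-1})^+$. By concavity, these limits are optimal if each $\theta_i$ maximizes $V_i(z)-f_{i+1}z$ over $[0,c]$. The largest maximizers lie in $\Theta$, because $V_{i+1}=V_i$ on $[0,\theta_i]$ and $f_{i+2}\le f_{i+1}$.

Let $\theta^{*n}\in\Theta$ be any vector of maximizers for departure $n$. Define the *drift*

$$\Delta=\sum_{n=1}^{T-1}\|\theta^{*,n+1}-\theta^{*n}\|.$$

### 4.1. The Minimax Tracking Rate

For convex problems, suitably tuned gradient steps track a moving optimum with regret of order $\sqrt{T(1+\Delta)}$ (Zinkevich 2003). Revenue is not concave in $\theta$, but the same rate is attainable up to logarithms, and the number of classes enters only through a logarithm.

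THEOREM 2. *In this single-leg model, the weights in Steps 1–3 can be chosen from past sales, without knowledge of $\Delta$, so that*

$$\operatorname{Reg}(T)\le C\bar f\sqrt{cT(c+\Delta)\ln\bigl((k+1)T\bigr)}\;\ln T,$$

*where $C$ is an absolute constant. Each departure is controlled by ordinary nested protection levels.*

PROOF. Rescale so that $c=\bar f=1$. We first show that credited revenue is Lipschitz in the protection levels. We then use a tree of exponential weights, following the chaining method of Cesa-Bianchi et al. (2017).

Fix the numbers $(s_i,\alpha_i)$ recorded on a departure. By (3) and induction, the ledger of any $\theta\in\Theta$ satisfies $y_i\ge\theta_{i-1}$ and

$$y_{i-1}=\alpha_i\theta_{i-1}+(1-\alpha_i)\max\{\theta_{i-1},\,y_i-s_i\}.$$

Hence the ledgers of $\theta$ and $\theta'$ never differ by more than $\|\theta-\theta'\|$. Summation by parts gives

$$G(\theta)=f_{k+1}+\sum_{i=1}^k(f_i-f_{i+1})y_i-f_1y_0,$$

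and therefore

$$|G(\theta)-G(\theta')|\le2\|\theta-\theta'\|.\tag{11}$$

Also, $\beta_i=x_i-\sum_jw_j\theta^j_{i-1}$. Thus the airline uses the weighted average of the candidates' protection levels.

Next we construct the candidates. For an integer $p\ge1$, let $\mathcal S_p$ be the set of sequences $\boldsymbol\theta\in\Theta^T$ with drift at most $p$. For $h\ge1$, cut $\boldsymbol\theta$ into blocks, starting a new block whenever the current vector is more than $2^{-h}$ from the first vector of its block. Replace every vector by the first vector of its block, rounded down to multiples of $2^{-h}$. Call the result $\rho_h(\boldsymbol\theta)$. It lies in $\Theta^T$ and is within $2^{1-h}$ of $\boldsymbol\theta$ on every departure.

There are at most $1+p2^h$ blocks. Each is described by a starting time and a nondecreasing grid vector. Such a vector is determined by how many of its coordinates reach each of the $2^h$ positive grid values, so there are at most $(k+1)^{2^h}$ of them. With $\Lambda=\ln((k+1)T)$, it follows that

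$$\ln|\rho_h(\mathcal S_p)|\le(1+p2^h)\bigl(\ln T+2^h\ln(k+1)\bigr)\le2p4^h\Lambda.\tag{12}$$

Put $D=\lceil\frac12\log_2T\rceil$. The root of the tree has one child for each $p\in\{1,2,4,\ldots,2^{\lceil\log_2T\rceil}\}$. The nodes $h$ levels below child $p$ are the tuples

$$(\rho_1(\boldsymbol\theta),\ldots,\rho_h(\boldsymbol\theta)),\qquad\boldsymbol\theta\in\mathcal S_p,\quad 1\le h\le D,$$

each attached to its prefix. Each leaf is a candidate, and it follows its last component $\rho_D(\boldsymbol\theta)$.

Every internal node runs the rule of Lemma 4 on its children, with a uniform prior and the parameters given below. The payoff of a leaf is its credited revenue. The payoff of an internal node is the weighted average of its children's payoffs. The weight of a candidate is the product of the weights along its path. By (6), the payoff of the root is the actual revenue.

Consider a node $h-1$ levels below $p$. On any departure, two leaves below it use levels that differ by at most

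$$2\cdot2^{1-D}+2\cdot2^{2-h}\le12\cdot2^{-h}.$$

For $h\ge2$, this holds because they share $\rho_{h-1}$. For $h=1$, it holds because $\Theta$ has diameter one. By (11) and (12), the node may use $r=24\cdot2^{-h}$ and $B=2p4^h\Lambda$. Its total payoff then trails that of any child by at most $24\sqrt{Tp\Lambda}$. The root uses $r=1$ and $B=\ln(2+\log_2T)$.

Finally, since $\Delta<T$, there is a child $p$ with $\Delta\le p\le2(1+\Delta)$. Follow the path through $p$ to the leaf determined by $\boldsymbol\theta^*$. Regard $\boldsymbol\theta^*$ itself as a further candidate of weight zero. By (11), its total credited revenue exceeds that of the leaf by at most $2T\cdot2^{1-D}\le4\sqrt T$. Adding the losses along the path gives

$$\sum_n\bigl(G^n(\theta^{*n})-Y^n\bigr)\le\sqrt{\tfrac12T\ln(2+\log_2T)}+24D\sqrt{2T(1+\Delta)\Lambda}+4\sqrt T.$$

The candidate $\boldsymbol\theta^*$ is exact, so taking expectations and using Lemma 3 completes the proof. □

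### 4.2. A Polynomial-Time Rule Based on Fill Events

The tree above is exponentially large. Under a density bound, a different rule tracks the optimum at low computational cost, although with a weaker guarantee.

Let $S_i=X_1+\cdots+X_i$. For $\theta\in[0,c]^k$, let $\tau(\theta)$ be the first $i\le k$ with $S_i\le\theta_i$, or $k+1$ if there is none. Then $\{\tau(\theta)>i\}$ is the $i$th fill event. As in van Ryzin and McGill (2000), a vector $\theta$ is implemented through its running maxima, which leaves $\tau(\theta)$ unchanged. Assume that $f_1>0$. When demand is continuous and the optimal levels are not truncated by capacity, the conditions of Brumelle and McGill (1993) read

$$P(\tau(\theta^*)>i)=f_{i+1}/f_1,\qquad i=1,\ldots,k.\tag{13}$$

LEMMA 5. *Let $\theta,v\in[0,c]^k$, $\tau=\tau(\theta)$ and $\tau'=\tau(v)$. The revenue $Y$ earned by $\theta$ satisfies*

$$V^*-EY\le\bar fc\sum_{l=1}^k|P(\tau>l)-f_{l+1}/f_1|.\tag{14}$$

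*With $\operatorname{sgn}0=1$, for every demand realization and every $l\le k$,*

$$\sum_{i\le l}\operatorname{sgn}(\theta_i-v_i)\bigl[\mathbf 1(\tau=i)-\mathbf 1(\tau'=i)\bigr]\ge|\mathbf 1(\tau>l)-\mathbf 1(\tau'>l)|.\tag{15}$$

PROOF. For (14), we may take $\theta\in\Theta$. Iterating $x_{i-1}=\max\{x_i-X_i,\theta_{i-1}\}$ gives, with $S_0=0$,

$$x_0=\max\Bigl\{x_i-S_i,\ \max_{0\le l<i}(\theta_l-S_l)\Bigr\}.$$

For $i\le\tau$, the inner maximum is zero, so

$$s_1+\cdots+s_i=\min\{S_i,x_i\}.\tag{16}$$

Now $x_i\ge\theta_i$ for $i\le k$, and $x_{k+1}=c$. Classes $1,\ldots,\tau$ therefore buy $\min\{S_\tau,c\}$ seats. This is at least what they buy under the optimal policy, whose sales we denote by $s^*_i$.

The event $\{\tau\ge i\}$ depends only on $X_1,\ldots,X_{i-1}$, so it is independent of $(s_i,s_i^*)$. Hence $\sum_iP(\tau\ge i)E(s^*_i-s_i)\le0$, and

$$V^*-EY\le\sum_i\bigl[f_i-f_1P(\tau\ge i)\bigr]E(s^*_i-s_i).$$

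The term for $i=1$ vanishes and $|s^*_i-s_i|\le c$, which gives (14).

For (15), both sides vanish if $\tau=\tau'$. If $\tau<\tau'$, then $v_\tau<S_\tau\le\theta_\tau$, so the sign at $\tau$ is positive. The left side is then at least $\mathbf 1(\tau\le l)-\mathbf 1(\tau'\le l)$, which equals the right side. If $\tau'<\tau$, the sign at $\tau'$ is negative and the same argument applies. □

By (16), when the $S_i$ have densities, $\tau$ can be read from sales. Almost surely, it is the first $i$ for which $s_1+\cdots+s_i$ is below the posted protection level, or $k+1$ if there is none.

Inequality (15) suggests probabilistic bisection (Horstein 1963). Divide $[0,c]$ into $M$ equal cells. For each $i\le k$, keep a histogram on these cells, initially uniform, and let $\theta_i$ be its median. After a departure, give each cell a payoff equal to the average, over points $z$ in the cell, of

$$\operatorname{sgn}(\theta_i-z)\Bigl[\mathbf 1(\tau(\theta)=i)-\frac{f_i-f_{i+1}}{f_1}\Bigr].$$

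Multiply the mass of each cell by $\exp(\eta\cdot\text{payoff})$ and normalize. Then mix in the uniform histogram with proportion $1/T$, as in Herbster and Warmuth (1998). The work is $O(kM)$ per departure.

THEOREM 3. *Suppose that on every departure (13) holds and $S_1,\ldots,S_k$ have densities at most $\kappa$. Suppose that for each $i$ there is a sequence of cells, with at most $H$ changes, whose $n$th cell is contained in $[\theta^{*n}_i-\delta,\theta^{*n}_i+\delta]$. Let $B=(H+1)\ln(eMT)$ and $\eta=\sqrt{2B/T}$. Then the median rule satisfies*

$$\operatorname{Reg}(T)\le\bar fck^2\bigl(\sqrt{2BT}+3\kappa\delta T\bigr).$$

PROOF. Each histogram is the current marginal of the weights in Lemma 4, applied to sequences of cells. The prior starts uniformly and redraws uniformly with probability $1/T$ at each step. It gives every sequence with at most $H$ changes probability at least $(eM)^{-1}(MT)^{-H}\ge e^{-B}$.

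Payoffs lie in $[-1,1]$. Their weighted average is zero, because $\theta_i$ is the median. The payoffs $g^n_i$ of the cell sequences in the statement therefore satisfy $\sum_ng^n_i\le\sqrt{2BT}$.

Fix a departure and condition on the past. If $v$ lies in the product of these cells, then $P(\tau(v)\ne\tau(\theta^*))\le k\kappa\delta$. On that event, replacing $\tau(v)$ by $\tau(\theta^*)$ changes the left side of (15) by at most 2 and the right side by at most 1. Take expectations, use (13), and average over $v$ to obtain

$$|P(\tau(\theta)>l)-f_{l+1}/f_1|\le\sum_{i\le l}Eg_i+3k\kappa\delta.$$

Substitute this in (14), remove the conditioning, and sum over departures. □

If the optimal levels change at most $H$ times, take $M=\lceil\kappa c\sqrt T\rceil$ and $\delta=c/M$. The regret is then of order $\bar fck^2\sqrt{(H+1)T\ln(eMT)}$, however often the distributions change. For gradual drift, the block construction of §4.1 permits $H=\lfloor\Delta M/c\rfloor$ and $\delta=2c/M$. Unlike Theorem 2, this rule is tuned with knowledge of $H$.

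## 5. Practical Modifications

### 5.1. Lead Times and Revisions During Booking

Lemmas 2 and 3 require only that each limit be proposed before the demand of its stage arrives. Candidates may therefore revise their controls during booking, and (9) still holds. Only the weights must remain fixed within a departure.

Suppose that departures overlap, but departure $n$ closes before departure $n+L$ opens. Run one copy of the algorithm on each residue class modulo $L$, as in Weinberger and Ordentlich (2002). If the copies handle $T_1,\ldots,T_L$ departures, then $\sum_l\sqrt{T_l}\le\sqrt{LT}$. Each subsequence also has drift at most $\Delta$. The square-root term in (9) and the bound of Theorem 2 thus grow by a factor of at most $\sqrt L$. We do not claim that this factor is necessary.

### 5.2. Whole Seats

Suppose that demands and capacities are integers, and that the airline records whether any request was refused in each stage. Let $z$ be the cumulative fractional sales of the current product. In place of $\beta_i$, post the integer limit $\lfloor z+\beta_i\rfloor-\lfloor z\rfloor$. The resulting sales are $\lfloor z+s_i\rfloor-\lfloor z\rfloor$.

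If no request is refused, $X_i$ is known. If one is refused, then $X_i\ge\lfloor\beta_i\rfloor+1$, so $s_i=\beta_i$. The fractional algorithm can therefore run unchanged. The rounded sales are feasible, and they lose less than one sale per distinct product on each departure.

On a single leg, even this loss can be avoided. Let $z$ be the total fractional sales of all products plus an independent uniform variable on $[0,1)$, drawn once per departure. Total rounded sales never exceed $c$. The fractional run does not depend on the uniform variable, so rounded sales in each stage have conditional mean $s_i$. The expected-regret bounds of Theorems 1 and 2 then hold unchanged.

## 6. Examples Giving Lower Bounds

The first example is a standard testing construction.

PROPOSITION 1. *Let $1\le d\le T$ be an integer. On one leg with capacity $c$ and fares $1$ and $1/2$, there are $2^d$ models of independent demand, each with drift at most $(d-1)c$, with the following property. Every method, even one that sees uncensored demand, has regret at least $c\sqrt{dT}/32$ on one of them.*

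PROOF. Divide the departures into $d$ consecutive blocks, each of length at least $T/(2d)$. Discount demand is always $c$. Give each block a sign. In a block of length $t$, full-fare demand is $c$ with probability $1/2\pm\gamma$, according to the sign, and is zero otherwise. Here $\gamma=1/\sqrt{32t}$.

The optimal protection level is $c$ under the positive sign and $0$ under the negative sign. Keeping $y$ seats for the full fare loses at least $\gamma(c-y)$ in the first case and $\gamma y$ in the second.

Fix the signs of the other blocks. The relative entropy between the two laws of the data is at most

$$2t\gamma\ln\frac{1+2\gamma}{1-2\gamma}\le16t\gamma^2=\frac12.$$

By Pinsker's inequality, the two expectations of $y$ differ by at most $c/2$. Averaged over the sign, each departure in the block therefore loses at least $\gamma c/4$. The block loses at least $c\sqrt t/(4\sqrt{32})$, and summing over blocks gives the result. □

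Taking $d=\lfloor\log_2J\rfloor$, with one candidate per model, shows that Theorem 1 is tight within a constant factor for $2\le J\le2^T$. Taking $d=1+\lfloor\Delta/c\rfloor$ shows that Theorem 2 is tight up to logarithmic factors.

The second example shows that censoring can be costly when demands are dependent.

PROPOSITION 2. *If demands within a departure may be dependent, there are a two-leg network with $R=1$, $J$ candidates and $J$ stationary demand models with the following properties. In each model, one candidate earns the hindsight-optimal revenue. For every $T\le J/8$, every method that sees only sales has regret at least $T/8$, relative to that candidate, in one of the models.*

PROOF. Leg A has three seats and leg B has one. The first $J$ stages offer leg A at fare zero. Their demands $Z_1,\ldots,Z_J$ are independent and uniform on $\{2,3\}$. The next stage offers leg B at fare $1/2$, with demand one. The last offers leg B at fare $1$, and in model $j$ its demand is $Z_j-2$.

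Candidate $j$ offers all of leg A to demand $Z_j$ and none to the others. It protects the seat on B exactly when A sells out. In model $j$, it earns the hindsight optimum, whose mean is $3/4$.

Say that a method *reads* $Z_j$ if it posts a limit above two at that stage. Otherwise its sales reveal nothing about $Z_j$. A reading consumes at least two seats, so there is at most one per departure.

Consider a reference model in which the last demand is an independent fair bit. There, expected revenue is at most $1/2$ per departure. Couple it with model $j$ by redefining $Z_j$ as two plus that bit. The two runs agree until $Z_j$ is first read. Averaged over $j$, the probability that this happens by departure $n$ is at most $n/J$. The average regret on departure $n\le J/8$ is therefore at least $3/4-1/2-n/J\ge1/8$. □

With uncensored data, replay and exponential weights would give regret at most $\sqrt{(T\ln J)/2}$ in this example.

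## 7. Conclusions

The possibility of learning from booking records without uncensoring them does not depend on a single leg, an ordering of fares, or stationarity. With divisible seats and independent demands, any finite family of rules that contains the optimal limits can be learned from sales at the full-information rate. On a single leg with low fares booking first, the worst-case cost of nonstationarity is governed by the movement of the optimal protection levels, however much the demand distributions move.

The main limitation is computational. The work grows linearly with the number of candidates, and we do not know whether the rate of Theorem 2 can be attained in polynomial time. We have not treated customers who switch products when one is closed. Proposition 2 shows that some restriction on dependence is needed, and it remains to identify which forms of dependence preserve Lemma 3.
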